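\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\dist}[1]{\langle #1\rangle}

\begin{document}

\title{On the Gap between Threshold Decoders\\ and Shallow Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a set of $D$-dimensional binary vectors is generated from short
codes by a single layer of threshold nodes. Can a three-layer autoencoder
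compress it? We show that it may achieve almost no compression, although it is
free to choose its own code and its own decoder. For every $\varepsilon>0$ we
construct a set that is generated from $D^{\varepsilon}$ bits by one layer of
majority nodes of constant fan-in, but for which every three-layer Boolean
threshold autoencoder needs $D^{1-\varepsilon}$ middle nodes. Here the weights
of the encoder are arbitrary, and those of the output layer are bounded by any
polynomial fixed in advance. The bound extends to sigmoid and ReLU nodes, and to
encoders that consist of a polynomially wide hidden layer followed by a linear
bottleneck. For the same set, a threshold network of any depth and with any
weights needs $D^{1/2-\varepsilon}$ nodes in its first hidden layer merely to
distinguish the vectors. The exponents $1$ and $1/2$ are both optimal. Finally,
we obtain a set of $n$ vectors that one layer can encode in $\log n$ bits and
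one layer can decode from $D^{\varepsilon}$ bits, and for which the bound
$D^{1-\varepsilon}$ still holds. Thus the bottleneck of autoencoding need not be
either of its two halves. It can be the requirement that they use the same code.
\end{abstract}

\section{Introduction}

An autoencoder compresses data by passing them through a narrow middle layer
\cite{hinton06}. Its \emph{encoder} computes a short code from the input, and
its \emph{decoder} rebuilds the input from the code. The usual reason for
expecting this to work is that the data were generated from a few hidden
variables by a simple mechanism. Such a mechanism supplies a decoder. It does
not supply an encoder, and yet the encoder is commonly given the same depth as
the decoder. In this paper we ask how much compressive power can be lost in this
way.

Melkman, Guo, Ching, Liu and Akutsu \cite{melkman20} studied the relation
between compression and architecture for layered \emph{Boolean threshold
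networks} (BTNs). They showed that any $n$ vectors of dimension $D$ can be
encoded by one layer of $O(\sqrt D\log n)$ nodes. They also found a set that one
layer can encode in $\log n$ bits but that one layer cannot decode from $\log n$
bits, and they suggested that decoding is the bottleneck of autoencoding. They
left open the problems of proving lower bounds and of treating sigmoid and ReLU
nodes. Akutsu and Melkman \cite{akutsu21} then bounded the size of the decoder
from below by counting, and Rajput et al.\ \cite{rajput21} bounded the width of
the first layer from below for certain sets of real vectors. Each of these lower
bounds concerns one half of the network on a worst-case set. None of them
addresses data that are known to have a small decoder.

The loss caused by a restricted encoder is known in generative modelling as the
amortization gap \cite{cremer18}; see \cite{oneill25} for sparse autoencoders.
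Pareek and Risteski \cite{pareek21} showed under a cryptographic assumption that
an encoder may have to be much larger than the generator it inverts. The closest
unconditional comparison that we know of concerns binary vectors with at most
$s$ ones. One layer of majority nodes can decode them from $O(s\log D)$ bits
\cite{buhrman02}, whereas a \emph{linear} encoder followed by one threshold
layer needs about $s^2$ middle nodes when $D$ is large \cite{garg26}. This gap
is quadratic, and the lower bound does not cover nonlinear encoders.

We show that the gap can be almost as large as is conceivable, even for
nonlinear encoders. We construct an explicit set $X$ that is the image of one
layer of majority nodes with $D^\varepsilon$ inputs, and study it in two
settings. In the first we only ask for an encoder that keeps the vectors
distinct. Its first hidden layer then needs $D^{1/2-\varepsilon}$ nodes, so
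encoding can be much harder than decoding. In the second we ask for an
autoencoder with one nonlinear hidden layer. Our main result,
Theorem~\ref{t:main}, is that its middle layer needs $D^{1-\varepsilon}$ nodes.
This is not a matter of computational hardness, since a deep encoder of
polynomial size does reach $D^\varepsilon$. Nor is it a consequence of the first
bound, since it persists for a set $X'$ on which encoding by itself is trivial.
The results are summarized in Table~\ref{tbl:summary}. The bound
$D^{1-\varepsilon}$ assumes polynomially bounded output weights. Without that
assumption we prove only $D^{1/2-\varepsilon}$.

\begin{table}[t]
\begin{center}
\footnotesize
\caption{Summary of results. The architecture column lists the sizes of the
layers from input to output. ``Bounded'' refers to Definition~\ref{d:bounded}.}
\label{tbl:summary}
\smallskip
\begin{tabular}{|l|lllll|}
\hline
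 & set & $d$ & architecture & type & constraint\\
\hline
Theorem \ref{t:decode} & $X$ & $\le D^{\varepsilon}$ & $d/D$ & Decoder & majority nodes\\
Theorem \ref{t:decode} & $X$ & $\le D^{\varepsilon}$ & $D/\cdots/d/D$ & Autoencoder & BTN, size $D^{O(1)}$\\
Theorem \ref{t:encode} & $X$ & $\ge D^{1/2-\varepsilon}$ & $D/d$ & Encoder & BTN\\
Theorem \ref{t:main} & $X$ & $\ge D^{1-\varepsilon}$ & $D/d/D$ & Autoencoder & bounded\\
\hline
Theorem \ref{t:both} & $X'$ & $\log n$ & $D/d$ & Encoder & BTN\\
Theorem \ref{t:both} & $X'$ & $\le D^{\varepsilon}$ & $d/D$ & Decoder & majority nodes\\
Theorem \ref{t:both} & $X'$ & $\ge D^{1-\varepsilon}$ & $D/d/D$ & Autoencoder & bounded\\
\hline
\end{tabular}
\end{center}
\end{table}

The idea of the proof is as follows. Let $f_i$ be the weighted sum that enters
the $i$th output node. It must change sign when the $i$th input is flipped,
whatever admissible pattern the other inputs carry. If $f_i$ is linear and the
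patterns are varied enough, its $i$th coefficient is therefore comparable to the
Euclidean norm of all its coefficients. A matrix with such rows has large rank,
cf.\ \cite{alon09}. The difficulty is that a nonlinear encoder might recognize
the pattern and ignore it, as a deep encoder does. We prevent this by setting
most of the inputs to a random background, which is structured enough to be
decodable and random enough to make every hidden node behave like a polynomial
of constant degree in the remaining inputs. This step is in the spirit of random
restrictions of threshold circuits \cite{kane16} and of the Fourier analysis of
product tests \cite{gopalan18,haramaty18}. The new constraint is that the
background and the remaining pattern must together be the output of one narrow
threshold layer.

\section{Problem Definitions}

We write $[\mathcal P]$ for the truth value of a statement $\mathcal P$, $[r]$
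for $\{1,\ldots,r\}$, and $\log$ for $\log_2$. A \emph{threshold function} is a
function $[\wvec\cdot\xvec\ge\theta]$ of a binary vector $\xvec$. A BTN is a
layered network in which every node computes a threshold function of the
preceding layer. As in \cite{melkman20}, the input counts as a layer. A
\emph{majority node} has value 1 when more than half of its inputs do.

\begin{definition}
Let $X\subseteq\{0,1\}^D$. A mapping is a \emph{perfect encoder} for $X$ if it
is injective on $X$, and a \emph{perfect decoder} for $X$ if its image contains
$X$. An encoder followed by a decoder is a \emph{perfect autoencoder} for $X$ if
the composition fixes every vector of $X$. The dimension of the code is denoted
by $d$.
\end{definition}

Our main lower bound holds for the following class of real-valued networks.

\begin{definition}\label{d:bounded}
A \emph{shallow autoencoder} computes
\[
h_j=\sigma_j(\wvec^j\cdot\xvec)\quad(j\in[H]),\qquad
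\zvec=\Lambda\hvec\in\R^d,\qquad
y_i=[\vvec^i\cdot\zvec\ge\theta_i],
\]
where the $\sigma_j$ are monotone functions, the $\wvec^j$ are arbitrary real
vectors and $\Lambda$ is a matrix. It is \emph{$C$-bounded} on $X$ if
\begin{enumerate}
\item $H$, the values of the $h_j$ on $\{0,1\}^D$, the thresholds $\theta_i$,
and the entries of $\Lambda$ and of the $\vvec^i$ have absolute value at most
$D^C$;
\item $|\vvec^i\cdot\zvec-\theta_i|\ge D^{-C}$ for every $i$ and every input in
$X$.
\end{enumerate}
\end{definition}

\begin{example}
Consider a three-layer BTN with $d\le D$ middle nodes whose output layer has
integer weights and thresholds of absolute value less than $D^C$. Taking
$\Lambda$ to be the identity and lowering the output thresholds by $1/2$ makes
it a $C$-bounded shallow autoencoder, whatever the weights of its encoder.
Sigmoid and ReLU nodes, with or without biases, are also of the form
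$\sigma_j(\wvec^j\cdot\xvec)$.
\end{example}

We use only one property of these networks. It is expressed by a norm similar to
that of Barron \cite{barron93}. Put $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$.

\begin{definition}
The \emph{spectral norm} $\|f\|_*$ of $f:\{0,1\}^D\to\R$ is the infimum of
$\sum_j|b_j|$ over all finite representations
$f(\xvec)=\sum_jb_j\,\ee(\alpha^j\cdot\xvec)$ with $b_j\in\mathbb C$ and
$\alpha^j\in[-\frac12,\frac12]^D$.
\end{definition}

Clearly $|f(\xvec)|\le\|f\|_*$ for every $\xvec$.

\begin{proposition}\label{p:norm}
If $\sigma$ is monotone and $h(\xvec)=\sigma(\wvec\cdot\xvec)$, then
$\|h\|_*=O(D\log D)\cdot\max_{\xvec}|h(\xvec)|$.
\end{proposition}
\begin{proof}
A threshold function can be written with integer weights whose absolute values
sum to some $R\le2^{O(D\log D)}$ \cite{muroga71}. It is then the indicator of an
interval of $\mathbb Z/(2R+1)\mathbb Z$, evaluated at the weighted sum. The
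$j$th Fourier coefficient of an interval has modulus at most $1/(2|j|)$ for
$0<|j|\le R$, so the spectral norm is at most $2+\ln R$. In general, let
$z_0<\cdots<z_p$ be the values of $h$. Then
$h=z_0+\sum_j(z_j-z_{j-1})[h\ge z_j]$, and each $[h\ge z_j]$ is a threshold
function.
\end{proof}

For the rest of the paper fix $\varepsilon\in(0,1)$ and an integer $C\ge1$, and
put
\begin{equation}\label{e:par}
A=5C+5,\quad T=\Big\lceil \frac{8A}{\varepsilon}\Big\rceil,\quad
k=\Big\lceil \frac{4(T+1)}{\varepsilon}\Big\rceil,\quad D=r^k,\quad
m=\lfloor r^{\varepsilon/4}\rfloor .
\end{equation}
The integer $r$ is always assumed to be sufficiently large. The letter $K$
denotes a positive constant that does not depend on $r$ and may change from one
occurrence to the next.

The $D$ coordinates are indexed by $I=[r]^k$. We call $i_1,\ldots,i_k$ the
\emph{digits} of $i\in I$, and write $i_J$ for $(i_a)_{a\in J}$. Subsets of $I$
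are identified with binary vectors, and $\oplus$ denotes symmetric difference.

\section{How Easy is it to Decode?}

Put $L=(4k)^{T+1}$ and $Q=L^{k+1}$. Let $X$ be the set of all vectors of the
form
\begin{equation}\label{e:X}
x_i=\Big[\sum_{J\subseteq[k],\ |J|=T+1}c_J(i_J)\ge1\Big],\qquad i\in I,
\end{equation}
where each $c_J:[r]^J\to\{-Q,\ldots,Q\}$ is an arbitrary table of integers.

\begin{theorem}\label{t:decode}
The set $X$ is the image of a two-layer BTN with at most $D^\varepsilon$ input
nodes whose output nodes are majority nodes of constant fan-in. Moreover, $X$
has a perfect BTN autoencoder with $d\le D^\varepsilon$ whose decoder is a
single layer of such nodes and whose size is at most $D^{c_0}$, for an absolute
constant $c_0$.
\end{theorem}
\begin{proof}
Represent each table entry by $2Q$ input nodes, the entry being the number of
ones minus $Q$. Then (\ref{e:X}) is the majority of the nodes that represent the
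entries $c_J(i_J)$. There are $O(r^{T+1})=O(D^{\varepsilon/4})$ input nodes in
all.

For the second statement let $b=\binom{k}{T+1}$. Given $\xvec\in X$, linear
programming finds real tables with entries in $[-Q,Q]$ for which the sum in
(\ref{e:X}) is at least 1 when $x_i=1$ and at most 0 when $x_i=0$. The integer
tables $\lfloor 2b\,c_J\rfloor$ have the same property, and can be represented
as above with $2bQ$ in place of $Q$. This computation takes time polynomial in
$D$. It can therefore be carried out by a Boolean circuit, and hence by a BTN,
of polynomial size.
\end{proof}

We now describe the vectors of $X$ that are used in the lower bounds. A
\emph{box} is a set $B=S_1\times\cdots\times S_k$ with $S_a\subseteq[r]$. A
\emph{standard random box} is obtained by choosing a density $s$ uniformly in
$[\frac14,\frac34]$ and then putting each $u\in[r]$ into each $S_a$
independently with probability $s$. Let $Y_t$ be the symmetric difference of $t$
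independent standard random boxes, with $Y_0=\emptyset$.

A \emph{grouping} $\gamma=(\gamma_1,\ldots,\gamma_k)$ consists of independent
uniformly random functions $\gamma_a:[r]\to\{0,\ldots,m-1\}$. Put
\begin{gather*}
U_a=\gamma_a^{-1}(0),\qquad U=U_1\times\cdots\times U_k,\\
Z_{a,g}=\{i:\ i_1\in U_1,\ldots,i_{a-1}\in U_{a-1},\ \gamma_a(i_a)=g\}.
\end{gather*}
The \emph{cells} $Z_{a,g}$ with $g\ne0$ form a partition of $I\setminus U$.
Since $r/m\to\infty$, with probability $1-o(1)$ we have
\begin{equation}\label{e:U}
|U|\ge \frac{D}{2m^k}\ge\frac12D^{1-\varepsilon/4}.
\end{equation}
For each cell, independently, let $B_{a,g}$ be empty with probability $1/2$ and
a standard random box otherwise. The \emph{background} is
\[
\xi=\bigcup_{a\in[k],\ g\ne0}(B_{a,g}\cap Z_{a,g}).
\]
The boxes $B_{a,g}$, the boxes that form $Y_t$, and $\gamma$ are independent.

\begin{lemma}\label{l:member}
If $\yvec$ is the symmetric difference of at most $T+1$ boxes, then
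$\xi\cup(\yvec\cap U)\in X$ for every grouping and every background.
\end{lemma}
\begin{proof}
For a box $B$ put $\lambda_B(i)=1-2\sum_a[i_a\notin S_a]$. This is an odd
integer of absolute value less than $2k$, and it is positive exactly when
$i\in B$. Adding empty boxes if necessary, write
$\yvec=B_0\oplus\cdots\oplus B_T$, and consider
\[
\Phi(i)=\sum_{a:\ \gamma_a(i_a)\ne0}L^{k+1-a}\,\lambda_{B_{a,\gamma_a(i_a)}}(i)
\;-\;\prod_{t=0}^{T}\bigl(-\lambda_{B_t}(i)\bigr).
\]
For $i\in U$ the sum is empty, and $\Phi(i)>0$ exactly when $i\in\yvec$. For $i$
in a cell $Z_{a,g}$ the first term of the sum has index $a$ and absolute value
at least $L^{k+1-a}$. Everything else contributes at most
$2k^2L^{k-a}+(2k)^{T+1}<L^{k+1-a}$, so $\Phi(i)>0$ exactly when $i\in B_{a,g}$.

Expanding the $\lambda$'s writes $\Phi$ as a sum of integer-valued functions,
each depending on at most $T+1$ digits. Their maximum absolute values add up to
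at most $k(2k+1)L^k+(2k+1)^{T+1}\le Q$. They can therefore be collected into
tables as in (\ref{e:X}).
\end{proof}

A single point is a box. The Lemma thus applies to $Y_t$ for $t\le T$, and also
to the vector $Y_t^{l\to b}$ obtained from $Y_t$ by setting coordinate $l$ to
$b\in\{0,1\}$.

\section{Difficulty of Encoding}

Fix a grouping. For $f:\{0,1\}^I\to\R$ define its average over the background by
\[
\bar f(\yvec)=\E_\xi\, f\bigl(\xi\cup(\yvec\cap U)\bigr).
\]
Define the number $M^t(f)$ and the vector $\nabla^tf\in\R^I$ by
\[
M^t(f)=\E\,|\bar f(Y_t)|,\qquad
\nabla^t_lf=\E\bigl(\bar f(Y_t^{l\to1})-\bar f(Y_t^{l\to0})\bigr).
\]
All our lower bounds rest on the following inequality, which is proved in
Section~\ref{s:key}.

\begin{lemma}\label{l:key}
Let $\|f\|_*\le D^A$ and $0\le t<T$. With probability at least $1-D^{-3}$ over
the grouping,
\begin{equation}\label{e:key}
\|\nabla^tf\|_2\le K\,M^{t+1}(f)+1,
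\end{equation}
where $K$ depends only on $\varepsilon$ and $C$.
\end{lemma}

On the whole cube a similar inequality, with the $L_2$ norm on the right,
follows from Parseval's identity for every $f$. On $X$ the bound on the spectral
norm is essential, because the vectors of $X$ have only $D^\varepsilon$ bits of
freedom. The first consequence of the Lemma is an analogue for $X$ of O'Neil's
bound \cite{oneil71} on the number of edges of the cube that a hyperplane can
cut.

\begin{theorem}\label{t:encode}
Every perfect BTN encoder for $X$, whatever its depth and its weights, has at
least $D^{1/2-\varepsilon}$ nodes in its second layer.
\end{theorem}
\begin{proof}
Let $h_1,\ldots,h_H$ be the functions of the second layer. We may assume that
$H\le D$. By Proposition~\ref{p:norm} and Lemma~\ref{l:key} there is a grouping
that satisfies (\ref{e:U}) and for which $\|\nabla^0h_j\|_2\le K$ for every $j$.

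Let $l\in U$. The vectors $\xi$ and $\xi\cup\{l\}$ are distinct members of $X$,
so some $h_j$ distinguishes them. A threshold function is monotone, increasing
or decreasing, in each variable. Hence the probability that $h_j$ distinguishes
them is exactly $|\nabla^0_lh_j|$, and $\sum_j|\nabla^0_lh_j|\ge1$. Summing over
$l\in U$ and using the Cauchy--Schwarz inequality gives $|U|\le HK\sqrt{|U|}$.
The Theorem now follows from (\ref{e:U}).
\end{proof}

\begin{remark}
Since $\log|X|\le D^\varepsilon$, Theorem 5 of \cite{melkman20} gives a
two-layer perfect encoder for $X$ with $O(D^{1/2+\varepsilon})$ output nodes.
The exponent $1/2$ is therefore optimal, and no argument that looks only at the
injectivity of the encoder can prove the bound of the next section.
\end{remark}

\section{Difficulty of Encoding and Decoding Together}

\begin{theorem}\label{t:main}
Every $C$-bounded shallow autoencoder that is perfect for $X$ has
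$d\ge D^{1-\varepsilon}$. In particular, this holds for every three-layer
perfect BTN autoencoder whose output layer has integer weights and thresholds of
absolute value less than $D^C$.
\end{theorem}

\begin{proof}
We may assume that $d\le D$. Put
$f_i(\xvec)=D^C(\vvec^i\cdot\zvec(\xvec)-\theta_i)$. These functions span a
space of dimension at most $d+1$, and $(2x_i-1)f_i(\xvec)\ge1$ on $X$. By
Proposition~\ref{p:norm} we have $\|h_j\|_*\le D^{C+2}$. Each coordinate of
$\zvec$ therefore has spectral norm at most $D^{3C+2}$, and
\begin{equation}\label{e:fnorm}
\|f_i\|_*\le D^C\bigl(d\,D^C D^{3C+2}+D^C\bigr)\le D^{5C+4}.
\end{equation}
Lemma~\ref{l:dim} below, in which the left side of (\ref{e:loss}) is now zero,
gives $d+1\ge D^{1-\varepsilon/2}/K$.
\end{proof}

We state the Lemma in a form that tolerates errors, since this will be needed
for Theorem~\ref{t:both}. Let $\mu$ be the distribution of
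$\xi\cup(Y_t^{l\to b}\cap U)$, where the grouping is random and
$t\in\{0,\ldots,T\}$, $l\in I$ and $b\in\{0,1\}$ are uniform and independent. By
Lemma~\ref{l:member}, $\mu$ is supported on $X$. Write $u_+=\max(u,0)$.

\begin{lemma}\label{l:dim}
Let $f_i$, $i\in I$, be real functions with $\|f_i\|_*\le D^A$ and
\begin{equation}\label{e:loss}
\sum_{i\in I}\E_{\xvec\sim\mu}\bigl(1-(2x_i-1)f_i(\xvec)\bigr)_+\le D^{-2}.
\end{equation}
Then they span a space of dimension at least $D^{1-\varepsilon/2}/K$.
\end{lemma}
\begin{proof}
Let $\eta_{i,t,b}(\gamma)$ be the $i$th expectation in (\ref{e:loss}),
conditioned on $\gamma$, $t$, $b$ and the event $l=i$. Each triple $(t,l,b)$ has
probability $1/(2(T+1)D)$, so
$\E_\gamma\sum_{i,t,b}\eta_{i,t,b}\le2(T+1)/D$. By Markov's inequality and
Lemma~\ref{l:key} we can fix a grouping such that every $\eta_{i,t,b}$ is at
most $1/4$, (\ref{e:U}) holds, and (\ref{e:key}) holds for every $f_i$ and every
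$t<T$.

Let $i\in U$ and $0\le t\le T$. Put $\delta^t_i=\nabla^t_if_i$ and
$a_b=(2b-1)\bar f_i(Y_t^{i\to b})$, so that $\delta_i^t=\E a_0+\E a_1$. By
Jensen's inequality $\E(1-a_b)_+\le1/4$. It follows that $\E a_b\ge3/4$ and
\[
\E|a_b|=\E a_b+2\E(-a_b)_+\le\E a_b+\tfrac12\le2\E a_b .
\]
Since $|\bar f_i(Y_t)|\le|a_0|+|a_1|$, we obtain
\[
M^t(f_i)\le2\delta^t_i,\qquad 1\le\delta^t_i\le2D^A .
\]
Thus $\delta^T_i/\delta^0_i\le2D^A$, and there is a $t<T$ with
$\delta_i^{t+1}\le(2D^A)^{1/T}\delta_i^t\le2D^{\varepsilon/8}\delta_i^t$. For
this $t$, inequality (\ref{e:key}) gives
\begin{equation}\label{e:diag}
\|\nabla^tf_i\|_2\le KD^{\varepsilon/8}\,\nabla^t_if_i .
\end{equation}

One value of $t$ serves for a set $U'\subseteq U$ of at least $|U|/T$ indices.
Let $G$ be the matrix with entries $\nabla_l^tf_i/\|\nabla^tf_i\|_2$,
$i,l\in U'$. Its rows have norm at most 1, and by (\ref{e:diag}) its diagonal
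entries are at least $D^{-\varepsilon/8}/K$. The trace of a matrix is at most
the sum of its singular values, and so
\[
\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum_{i,l}G_{il}^2}
\ge\frac{|U'|}{KD^{\varepsilon/4}}\ge\frac{D^{1-\varepsilon/2}}{K}.
\]
The mapping $f\mapsto\nabla^tf$ is linear, so the span of the $f_i$ has at least
this dimension.
\end{proof}

\begin{remark}
The conclusion of Theorem~\ref{t:main} also holds for a $C$-bounded autoencoder
that errs with probability at most $D^{-A-4}$ under $\mu$, because
(\ref{e:loss}) is then still satisfied. By letting $\varepsilon\to0$ and
$C\to\infty$ slowly we get a single sequence of sets that have decoders with
$d=D^{o(1)}$ and that need $d=D^{1-o(1)}$ for every fixed $C$.
\end{remark}

\begin{remark}
For general monotone activations some bound of the kind in
Definition~\ref{d:bounded} is necessary. If $\wvec=(1,2,4,\ldots)$, then every
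function on the cube is a difference of two monotone functions of
$\wvec\cdot\xvec$, so that an unbounded shallow encoder can compute any code.
\end{remark}

Next we show that autoencoding can be hard although encoding and decoding are
both easy.

\begin{theorem}\label{t:both}
There is a set $X'$ of $n=O(D^{2A+8})$ vectors of dimension $D'=D+\log n$ with
the following properties.
\begin{enumerate}
\item It has a two-layer perfect BTN encoder with $d=\log n$.
\item It has a two-layer perfect decoder with $d\le D^\varepsilon$ that consists
of majority nodes of constant fan-in.
\item Every $C$-bounded shallow autoencoder that is perfect for it has
$d\ge (D')^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n$ be the least power of two with $n\ge D^{2A+8}$. Draw
$\xvec^0,\ldots,\xvec^{n-1}$ independently from $\mu$, and let $X'$ consist of
the vectors $(\xvec^j,j)$, with $j$ written in binary. The encoder copies $j$.
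The decoder is that of Theorem~\ref{t:decode} together with $\log n$ copying
nodes.

For $i\in I$ and a real function $f$ on $\{0,1\}^{D'}$ put
$\ell_i(f;\xvec,j)=(1-(2x_i-1)f(\xvec,j))_+$, and let
\[
\Delta_i=\sup_{\|f\|_*\le D^A}\ \frac1n\sum_{j}
\Bigl(\E_{\xvec\sim\mu}\,\ell_i(f;\xvec,j)-\ell_i(f;\xvec^j,j)\Bigr).
\]
The loss $\ell_i$ is a 1-Lipschitz function of the value of $f$. Symmetrization
and the contraction principle \cite[Chapters 4 and 6]{ledoux91}, with
independent random signs $\epsilon_j$, therefore give
\[
\E\Delta_i\le\frac2n\,\E\sup_f\sum_j\epsilon_jf(\xvec^j,j)
\le\frac{2D^A}{n}\,\E\sup_\alpha\Bigl|\sum_j\epsilon_j\,
\ee\bigl(\alpha\cdot(\xvec^j,j)\bigr)\Bigr| .
\]
Rounding the entries of $\alpha$ to multiples of $1/n$ changes the last sum by
$O(D')$ and leaves at most $(n+1)^{D'}$ possibilities. By Hoeffding's inequality
and a union bound, the last expectation is $O(\sqrt{nD\log n})$. Hence
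$\E\sum_i\Delta_i=O(D^{-5/2}\sqrt{\log n})$, and we can fix a sample with
$\sum_i\Delta_i\le D^{-2}$.

Given a $C$-bounded perfect autoencoder for $X'$ with $d\le D'$, define $f_i$
for $i\in I$ as in the proof of Theorem~\ref{t:main}, with $D'$ in place of $D$.
By (\ref{e:fnorm}), $\|f_i\|_*\le(D')^{5C+4}\le D^A$, and
$\ell_i(f_i;\xvec^j,j)=0$ for all $j$. The functions
$\xvec\mapsto\frac1n\sum_jf_i(\xvec,j)$ have spectral norm at most $D^A$ and
span a space of dimension at most $d+1$. By convexity they satisfy
(\ref{e:loss}), so the third property follows from Lemma~\ref{l:dim}.
\end{proof}

\section{Smoothing by the Background}\label{s:key}

It remains to prove Lemma~\ref{l:key}. We show that a character
$\ee(\alpha\cdot\xvec)$ either is averaged almost to zero by the background, or
is close on $U$ to a polynomial of constant degree. We then prove the inequality
for polynomials.

We use two standard tools. The first is hypercontractivity
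\cite[Chapters 9 and 10]{odonnell14}. A multilinear polynomial $G$ of degree $p$
in independent uniform signs satisfies $\|G\|_q\le(q-1)^{p/2}\|G\|_2$ for
$q\ge2$. If instead its variables are independent bits with means in
$[\frac14,\frac34]$, then $\|G\|_2\le K_p\|G\|_1$, where $K_p$ depends only on
$p$. The second is Bernstein's inequality in Euclidean space \cite{pinelis94}.
If independent centered random vectors have norm at most $b$, and their expected
squared norms add up to at most $v$, then their sum has norm at least $t$ with
probability at most $2\exp(-t^2/(2v+2bt/3))$.

For $\alpha\in\R^{[r]^k}$ and $J\subseteq[k]$ define the marginal
$\alpha_J\in\R^{[r]^J}$ by $\alpha_J(u)=\sum_{i:\,i_J=u}\alpha_i$, and put
\[
N(\alpha)^2=\sum_{J\subseteq[k]}\|\alpha_J\|_2^2 .
\]
This is a Euclidean norm, and $N(\alpha)\ge\|\alpha\|_2$. The restriction
$\alpha|_Z$ is obtained by setting the entries outside $Z$ to zero. When a digit
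$a$ has been fixed, $\alpha^u\in\R^{[r]^{k-1}}$ denotes the slice $i_a=u$, and
$\alpha[G]$ denotes the restriction of $\alpha$ to $\{i:i_a\in G\}$. We write
$\alpha[u]$ for $\alpha[\{u\}]$. Separating the sets $J$ that contain $a$ from
the others gives
\begin{gather}
\sum_{J\ni a}\|\alpha_J\|_2^2=\sum_uN(\alpha^u)^2,\qquad
N(\alpha[u])^2=2N(\alpha^u)^2\le2N(\alpha)^2,\label{e:slice}\\
N(\alpha[G])^2\ge\frac12\sum_{u\in G}N(\alpha[u])^2 .\label{e:group}
\end{gather}

The next two lemmas show that $N(\alpha)$ measures how strongly a random box
moves the phase of the character.

\begin{lemma}\label{l:upper}
Let $B=S_1\times\cdots\times S_k$, where the events $u\in S_a$ are independent
and have probabilities $s_a\in[0,1]$. Then
$\|\alpha\cdot B\|_q\le q^{k/2}N(\alpha)$ for $q\ge2$. The mean of
$\alpha\cdot B$ is $s_1\cdots s_k\,\alpha_\emptyset$, and its variance is at
most $\sum_{J\ne\emptyset}\|\alpha_J\|_2^2$.
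\end{lemma}
\begin{proof}
With $\chi_{a,u}=[u\in S_a]-s_a$ we have
\[
\alpha\cdot B=\sum_J\Bigl(\prod_{a\notin J}s_a\Bigr)
\sum_{u\in[r]^J}\alpha_J(u)\prod_{a\in J}\chi_{a,u_a}.
\]
The monomials are orthogonal, which gives the mean and the variance. A centered
variable in $[-1,1]$ is a conditional expectation of a uniform sign. By Jensen's
inequality, replacing the $\chi_{a,u}$ by independent signs therefore does not
decrease the $L_q$ norm, and hypercontractivity applies.
\end{proof}

Let $\dist t$ be the distance from $t$ to the nearest integer.

\begin{lemma}\label{l:lower}
For $\alpha\in[-\frac12,\frac12]^{[r]^k}$ and a standard random box $B$,
\[
\min(1,N(\alpha)^2)\le K\,\E\dist{\alpha\cdot B}^2,
\]
where $K$ depends only on $k$.
\end{lemma}
\begin{proof}
We use induction on the number $k$ of digits. For $k=0$ the box is a single
point and $\dist\alpha=|\alpha|=N(\alpha)$. Let $k\ge1$ and
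$\tau=\E\dist{\alpha\cdot B}^2$. It suffices to prove that $N(\alpha)^2\le K\tau$
whenever $\tau$ is below a small constant.

Fix a digit $a$, and let $B'$ be the product of the other sides of $B$. It is a
standard random box with $k-1$ digits. Put $t_u=\alpha^u\cdot B'$ and
$V=\sum_u\dist{t_u}^2$. We have
$8\dist t^2\le1-\cos2\pi t\le2\pi^2\dist t^2$, and hence
$|1-s+s\,\ee(t)|^2\le1-3\dist t^2$ for $s\in[\frac14,\frac34]$. Conditionally on
$s$ and $B'$, the mean of $\ee(\alpha\cdot B)$ is
$\prod_u(1-s+s\,\ee(t_u))$, whose modulus is at most $\exp(-3V/2)$. Consequently
$2\pi^2\tau\ge\E(1-\exp(-3V/2))$, and
\begin{equation}\label{e:V}
\E\min(1,V)\le K\tau .
\end{equation}

In particular $\E\dist{t_u}^2\le K\tau$ for every $u$. As $\tau$ is small, the
induction hypothesis shows that every $N(\alpha^u)$ is less than 1, and then
that $\E V\ge v/K$, where $v=\sum_uN(\alpha^u)^2$. On the other hand,
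Lemma~\ref{l:upper} gives $\|V\|_2\le\sum_u\|t_u\|_4^2\le Kv$. By the
Paley--Zygmund inequality, $V\ge v/K$ with probability at least $1/K$. Together
with (\ref{e:V}) this yields $\min(1,v)\le K\tau$, and so $v\le K\tau$. Since
$a$ was arbitrary, (\ref{e:slice}) gives
\[
\sum_{J\ne\emptyset}\|\alpha_J\|_2^2\le K\tau .
\]

It remains to bound $\alpha_\emptyset$. The variance bound of
Lemma~\ref{l:upper} and the triangle inequality give
$\E\dist{s^k\alpha_\emptyset}^2\le K\tau$. If $|\alpha_\emptyset|\ge1/2$, the
set of $t\in[0,1]$ with $\dist{t\alpha_\emptyset}\le\eta$ has measure at most
$10\eta$. Since $s^k$ has a bounded density, we would then have
$\E\dist{s^k\alpha_\emptyset}^2\ge1/K$, which is impossible for small $\tau$.
Hence $|\alpha_\emptyset|<1/2$, so that
$\dist{s^k\alpha_\emptyset}\ge4^{-k}|\alpha_\emptyset|$ and
$\alpha_\emptyset^2\le K\tau$.
\end{proof}

Let $\varphi_\gamma(\alpha)=\E_\xi\,\ee(\alpha\cdot\xi)$. The cells are filled
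independently, and each is left empty with probability $1/2$. Since
$|\frac12+\frac12\ee(t)|\le1-\dist t^2$, Lemma~\ref{l:lower} implies that
\begin{equation}\label{e:kill}
|\varphi_\gamma(\alpha)|\le\exp\Bigl(-\frac1K\sum_{a}\sum_{g\ne0}
\min\bigl(1,N(\alpha|_{Z_{a,g}})^2\bigr)\Bigr)
\qquad\text{for }\alpha\in[-\tfrac12,\tfrac12]^I .
\end{equation}

We now examine what the grouping does in one digit.

\begin{lemma}\label{l:digit}
Fix $\alpha\in\R^I$, a digit $a$ and an integer $p\ge1$, and put
$G_g=\gamma_a^{-1}(g)$. If $m$ is large in terms of $p$, then with probability
at least $1-2m^{-p/4}$ one of the following holds.
\begin{enumerate}
\item[(i)] $\sum_{g\ne0}\min(1,N(\alpha[G_g])^2)\ge m^{1/8}$.
\item[(ii)] There is a set $E\subseteq G_0$ with $|E|\le p$ and
$N(\alpha[G_0\setminus E])\le3m^{-1/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $u\in[r]$ \emph{large} if $N(\alpha[u])>m^{-1/4}$. Let $S$ be the set of
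the other values, and put $v=\frac1m\sum_{u\in S}N(\alpha[u])^2$.

Suppose first that there are at least $w=\lceil m^{3/4}\rceil$ large values.
Reveal the groups of $w$ of them one at a time. Each falls into group 0 or into
a group already used with probability at most $w/m$. Except with probability
$2^w(w/m)^{w/2}\le2^{-w}$, they therefore occupy at least $w/2$ nonzero groups.
By (\ref{e:group}) the sum in (i) is then at least $m^{1/4}/4$.

Suppose next that $v\ge m^{-3/8}$. For each $g$, the quantity
$\sum_{u\in S\cap G_g}N(\alpha[u])^2$ is a sum of independent terms in
$[0,m^{-1/2}]$ and has mean $v$. By Chernoff's bound it is at least $v/2$ for
all $g$, except with probability $m\exp(-m^{1/8}/8)$. By (\ref{e:group}) every
term in (i) is then at least $m^{-3/8}/4$, and (i) holds.

In the remaining case there are fewer than $m^{3/4}$ large values and
$v<m^{-3/8}$. Put $\beta=\alpha[S]/m$. Then
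\[
\alpha[S\cap G_g]-\beta=\sum_{u\in S}\Bigl([\gamma_a(u)=g]-\frac1m\Bigr)\alpha[u].
\]
By Bernstein's inequality for the norm $N$, this vector has norm at most
$m^{-1/8}$ for all $g$, except with probability $2m\exp(-3m^{1/8}/8)$. Assume
that it does. If $N(\beta)\ge2m^{-1/8}$, then each nonzero group without large
values contributes at least $m^{-1/4}$ to the sum in (i). There are at least
$m/2$ such groups, so (i) holds. Otherwise
$N(\alpha[S\cap G_0])\le3m^{-1/8}$, and we take $E=G_0\setminus S$. The
probability that $|E|>p$ is at most $(m^{3/4}/m)^p=m^{-p/4}$.
\end{proof}

Let $\mathcal Y$ be the family of random vectors consisting of the $Y_t$ and the
$Y_t\oplus\{l\}$, for $0\le t\le T$ and $l\in I$.

\begin{lemma}\label{l:approx}
There is a constant $p_0$, depending only on $\varepsilon$ and $C$, with the
following property. For every $\alpha\in[-\frac12,\frac12]^I$ one can assign to
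each grouping $\gamma$ a complex polynomial $P_{\gamma,\alpha}$ of degree at
most $p_0$ so that, for every $Y\in\mathcal Y$,
\[
\E_{\gamma,Y}\bigl|\varphi_\gamma(\alpha)\,\ee\bigl(\alpha\cdot(Y\cap U)\bigr)
-P_{\gamma,\alpha}(Y)\bigr|\le D^{-A-5}.
\]
\end{lemma}
\begin{proof}
Let $p\ge2$ be an integer constant, to be chosen at the end. Reveal
$\gamma_1,\ldots,\gamma_k$ in order. At step $a$ apply Lemma~\ref{l:digit} to
digit $a$ and to the restriction of $\alpha$ to
$\{i:i_1\in U_1,\ldots,i_{a-1}\in U_{a-1}\}$. This restriction does not depend
on $\gamma_a$, and its parts in the $m$ groups are the vectors
$\alpha|_{Z_{a,g}}$.

Call the grouping \emph{regular} if (ii) holds at every step. If it is not
regular, put $P_{\gamma,\alpha}=0$. Except with probability $2km^{-p/4}$, a
grouping is regular or satisfies (i) at some step. By (\ref{e:kill}), the
groupings that are not regular thus contribute at most
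\begin{equation}\label{e:irregular}
2km^{-p/4}+\exp(-m^{1/8}/K)
\end{equation}
to the expectation.

Whenever (ii) holds at step $a$, choose the set $E_a\subseteq U_a$ that it
provides as a function of $\gamma_1,\ldots,\gamma_a$. If (ii) holds at all the
steps $1,\ldots,a$, let $\rho_a$ be the restriction of $\alpha$ to
\[
\{i:\ i_1\in E_1,\ldots,i_{a-1}\in E_{a-1},\ i_a\in U_a\setminus E_a\},
\]
and otherwise let $\rho_a=0$. In the first case $\rho_a$ is a sum of at most
$p^{a-1}$ vectors, each obtained from the vector bounded in (ii) by restricting
$a-1$ digits to single values. By (\ref{e:slice}),
\[
N(\rho_a)\le3(\sqrt2\,p)^{k}m^{-1/8}.
\]

Put $W_a=\{i:i_{a+1}\in U_{a+1},\ldots,i_k\in U_k\}$ and
$\rho=\sum_a\rho_a|_{W_a}$. We claim that
\begin{equation}\label{e:rho}
\bigl(\E_{\gamma,Y}|\rho\cdot Y|^p\bigr)^{1/p}\le Km^{-1/8}.
\end{equation}
Indeed, $Y$ is the symmetric difference of at most $T+1$ boxes. It is therefore
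a linear combination of their intersections $B$, with coefficients whose
absolute values add up to at most $3^{T+1}$. So it suffices to bound
$\rho_a\cdot(B\cap W_a)$. If the box $\{l\}$ takes part in the intersection,
this has absolute value at most $N(\rho_a)$. Otherwise condition on
$\gamma_1,\ldots,\gamma_a$ and on the densities of the boxes. Then $\rho_a$ is
fixed, and $B\cap W_a$ is a random box to which Lemma~\ref{l:upper} applies.
This proves (\ref{e:rho}).

For a regular grouping put $E=E_1\times\cdots\times E_k$. Classifying each
$i\in U\setminus E$ by the first $a$ with $i_a\notin E_a$ shows that
$\alpha|_U=\alpha|_E+\rho$. Define
\[
P_{\gamma,\alpha}(\yvec)=\varphi_\gamma(\alpha)
\prod_{i\in E}\bigl(1+(\ee(\alpha_i)-1)y_i\bigr)
\sum_{j=0}^{p-1}\frac{(2\pi\sqrt{-1}\,\rho\cdot\yvec)^j}{j!}.
\]
Its degree is at most $p_0=p^k+p$. On binary vectors the product equals
$\ee(\alpha|_E\cdot\yvec)$, so by Taylor's formula the error is at most
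$|2\pi\rho\cdot\yvec|^p$. By (\ref{e:rho}) the regular groupings contribute at
most $Km^{-p/8}$. Since $m=\lfloor D^{\varepsilon/(4k)}\rfloor$, a sufficiently
large constant $p$ makes the sum of this and (\ref{e:irregular}) at most
$D^{-A-5}$.
\end{proof}

The last lemma says that the values of a polynomial on random boxes control its
increments at single points.

\begin{lemma}\label{l:poly}
Let $P$ be a real polynomial of degree at most $p_0$, let
$\yvec\in\{0,1\}^I$, and let $B$ be a standard random box. Then
\[
\Bigl(\sum_{l\in I}\bigl(P(\yvec\oplus\{l\})-P(\yvec)\bigr)^2\Bigr)^{1/2}
\le K\,\E|P(\yvec\oplus B)|,
\]
where $K$ depends only on $k$ and $p_0$.
\end{lemma}
\begin{proof}
Regard $G=P(\yvec\oplus B)$ as a multilinear polynomial in the $kr$ bits
$[u\in S_a]$. Its degree is at most $kp_0$. Write $\E_s$ for the expectation at
density $s$. For $l\in I$ let $\partial_lG$ be the mixed partial derivative of
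$G$ with respect to the $k$ bits $[l_a\in S_a]$, and put
$q_l(s)=\E_s\partial_lG$. This is a polynomial in $s$ of degree at most $kp_0$.
At $s=0$ all the other bits vanish, so the box is $\{l\}$ if these $k$ bits all
equal 1 and is empty otherwise. Hence
\[
q_l(0)=P(\yvec\oplus\{l\})-P(\yvec).
\]

Put $q(s)=(q_l(s))_{l\in I}$. In the orthonormal product basis for density $s$,
the coefficient of $G$ at the above set of $k$ bits is
$(s(1-s))^{k/2}q_l(s)$. For $s\in[\frac14,\frac34]$, Parseval's identity and
hypercontractivity therefore give
\[
\|q(s)\|_2\le K(\E_sG^2)^{1/2}\le K\,\E_s|G| .
\]
On the finite-dimensional space of polynomials of degree at most $kp_0$,
evaluation at 0 is given by integration over $[\frac14,\frac34]$ against a fixed
polynomial. Consequently
$\|q(0)\|_2\le K\int_{1/4}^{3/4}\|q(s)\|_2\,ds\le K\,\E|G|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Write $f=\sum_jb_j\,\ee(\alpha^j\cdot\xvec)$ with $\sum_j|b_j|\le2D^A$. The
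background is disjoint from $U$, so
\[
\bar f(\yvec)=\sum_jb_j\,\varphi_\gamma(\alpha^j)\,
\ee\bigl(\alpha^j\cdot(\yvec\cap U)\bigr).
\]
Let $P$ be the real part of $\sum_jb_jP_{\gamma,\alpha^j}$, and put
$R=\bar f-P$. By Lemma~\ref{l:approx}, $\E_{\gamma,Y}|R(Y)|\le2D^{-5}$ for every
$Y\in\mathcal Y$.

Fix $\gamma$. The vectors $Y_t^{l\to0}$ and $Y_t^{l\to1}$ are $Y_t$ and
$Y_t\oplus\{l\}$ in some order, and $Y_t\oplus B$ is distributed as $Y_{t+1}$.
The triangle inequality and Lemma~\ref{l:poly} give
\begin{align*}
\|\nabla^tf\|_2
&\le\E\Bigl(\sum_l\bigl(\bar f(Y_t\oplus\{l\})-\bar f(Y_t)\bigr)^2\Bigr)^{1/2}\\
&\le K\,\E|P(Y_{t+1})|+\sum_l\E\bigl(|R(Y_t\oplus\{l\})|+|R(Y_t)|\bigr)\\
&\le K\,M^{t+1}(f)+\omega(\gamma),
\end{align*}
where $\omega(\gamma)$ is the last sum plus $K\,\E|R(Y_{t+1})|$. We have
$\E_\gamma\,\omega(\gamma)\le(2D+K)\cdot2D^{-5}\le D^{-3}$. By Markov's
inequality, $\omega(\gamma)\le1$ with probability at least $1-D^{-3}$.
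\end{proof}

\section{Conclusion}

We have shown that a short code which is easy to decode guarantees almost no
compression by a shallow autoencoder. On one explicit set, a single layer needs
at most $D^{\varepsilon}$ nodes of code for decoding and about $D^{1/2}$ for
encoding, while a bounded three-layer network that does both needs almost $D$.
Sigmoid or ReLU nodes do not change the last bound, and neither does a
polynomially wide hidden layer before a linear bottleneck. A deep encoder
removes it. On a second set the two halves are both easy, and the same bound
remains.

Several problems are left open. The first is whether $D^{1-\varepsilon}$ holds
for three-layer BTNs with unrestricted output weights, for which we have only
Theorem~\ref{t:encode}. The second is whether the code of length
$D^\varepsilon$ can be replaced by one of polylogarithmic length. Our constants
grow too quickly with the number of digits to give this. The third is lossy
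compression. Our proof tolerates only a polynomially small probability of error,
and it would be interesting to know how large the gap can be when a constant
fraction of the coordinates may be wrong.

\end{document}
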